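# On the Largest Output Separation for Which Approximate Loading Remains Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loading of circuits with $n$ inputs, $k$ sigmoidal hidden nodes, output weights bounded by $B$, and $\varepsilon$-separation of the output. DasGupta and Hammer proved that for $k=2$, $\varepsilon<0.5$ and $B\ge2$ the success ratio is NP-hard to approximate with relative error below $1/2244$. We determine how far the separation can be raised.

First, let $k\ge 2$ be fixed. If $2\varepsilon\ge(k-1)B$, exact loading is a linear program. For every smaller fixed $\varepsilon>0$ it is NP-hard to tell loadable training sets from those whose best success ratio is at most $1/2+\delta$.

Next, let $k$ grow. Unless NP has quasipolynomial algorithms, the threshold stays at the same place for all $k\le n^{1-\delta}$, provided $\varepsilon/B$ is at least inverse polynomial. The exponent is optimal. In the satisfiable case our instances have $n^{1-o(1)}$ halfspaces, *any two* of which load the training set by their intersection. In the unsatisfiable case every layered threshold circuit of width polynomial in $n$ has success ratio at most $1/2+n^{-\omega(1)}$.

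## 1 Introduction

Training small feedforward circuits is NP-hard, both exactly [10] and approximately [5]. One may hope that the problem becomes easy if some circuit classifies the data with high confidence. A standard measure of confidence is $\varepsilon$-separation [20]: the output weights are bounded by $B$, and the activation of the output node must avoid $[-\varepsilon,\varepsilon]$. DasGupta and Hammer [13, Theorem 4] showed that a moderate separation does not help a circuit with two sigmoidal hidden nodes. We ask how much separation does help.

A large separation forces the hidden nodes to be nearly unanimous. The extreme case short of linear separability is a family of halfspaces in which every member accepts all positive examples and *at most one* member errs on any negative example. We call such a family a committee. Any two of its members load the training set by their intersection. A committee with $n+2$ members forces linear separability. Our main result, Theorem 7, says that a committee with $n^{1-o(1)}$ members is of no use for training layered threshold circuits of polynomial width, unless NP has quasipolynomial algorithms.

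Earlier results provide one of two promises that a large committee provides together.

- Khot and Saket [18] consider data loaded exactly by an intersection of two halfspaces. Unless NP = RP, they exclude success ratio $1/2+\delta$ for functions of constantly many halfspaces.
- Guruswami and Raghavendra [16] and Feldman et al. [14] consider data on which one halfspace is almost correct, and exclude success ratio $1/2+\delta$ for a halfspace. Under quasipolynomial reductions the error rate in [14] is $2^{-\Omega(\sqrt{\log n})}$. The gaps for the failure ratio in [3, 13] are also subpolynomial.

Our instances are loaded exactly by two halfspaces and with error rate $n^{-1+o(1)}$ by one, and they resist any polynomial number of halfspaces. Hardness for arbitrary hypotheses is known under average-case or lattice assumptions [12, 24], but those results do not supply a committee.

Sections 3 and 4 locate the exact threshold for a fixed number of hidden nodes. For $k=2$ they replace the range $\varepsilon<0.5$, $B\ge2$ of [13] by $\varepsilon<B/2$, and the relative error $1/2244$ by any constant below $1/2$. Both are optimal for loadable training sets. Section 5 treats a growing number of hidden nodes.

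## 2 The Basic Model and Notations

Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. A *threshold node* computes $H(w\cdot x+b)$. Let $\sigma$ be the standard sigmoid, the semilinear function $\min(1,\max(0,t))$, or $H$. The architecture $\mathcal A(n,k,B,\varepsilon)$, where $B,\varepsilon>0$, forms the activation

$$\alpha_0+\sum_{j=1}^k\alpha_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb R^n,\quad |\alpha_1|,\dots,|\alpha_k|\le B .$$

It outputs $1$ if this exceeds $\varepsilon$ and $0$ if it is below $-\varepsilon$. Any other value counts as an error. The strict weight bound used in [13] makes no difference on finite sets.

A training set $P$ is a finite multiset in $\mathbb Q^n\times\{0,1\}$. The *success ratio* $m_L$ is the fraction of correctly classified examples, and $P$ is *loadable* if $m_L=1$ can be attained. A constant output always attains $m_L\ge1/2$. The *slack* of the architecture is

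$$s=k-2\varepsilon/B .$$

**Definition 1.** *A committee of size $M$ for $P$ is a list of $M$ threshold nodes, with nonzero activations on $P$, such that each positive example is accepted by all of them and each negative example by at most one.*

**Definition 2.** *A training set is paired if it is partitioned into pairs $(x^+;1),(x^-;0)$. A node splits a pair if its outputs on the two points differ. The set is $\zeta$-resistant if no threshold node splits more than a fraction $\zeta$ of the pairs.*

**Lemma 1.**

**(a)** *If $P$ has a committee of size $M$ and $s>\lceil k/M\rceil$, then $P$ is loadable.*

**(b)** *If $P$ is $\zeta$-resistant, then $m_L\le\frac12+\frac{kB\zeta}{4\varepsilon}$ for $\mathcal A(n,k,B,\varepsilon)$. Moreover, $m_L\le\frac12+\frac{k\zeta}2$ for every function of $k$ threshold nodes, and hence for every layered threshold circuit with $k$ nodes in its first layer.*

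*Proof.* (a) Distribute the hidden nodes evenly among the members, give them output weight $B$, and scale up their input weights and biases. The weighted sum tends to $kB$ on positive examples and to at most $\lceil k/M\rceil B$ on negative ones. The difference exceeds $2\varepsilon$.

(b) We have $\sigma(t)=\int_0^1\mathbf 1[\sigma(t)>v]\,dv$. So on $P$ each hidden node is an average of threshold nodes, and its values on the two points of a pair differ by at most $\zeta$ on average. Both points are correct only if the output activations differ by more than $2\varepsilon$. By Markov's inequality this holds for at most a fraction $kB\zeta/(2\varepsilon)$ of the pairs. A function of threshold nodes is correct on both points only if one of the nodes splits the pair. □

Logarithms are binary, and $\mathrm{wt}(y)$ is the number of nonzero coordinates of $y$.

## 3 Separations for Which Loading Is Easy

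Kirchberger's theorem [19] states that a finite labelled set in $\mathbb R^n$ is strictly linearly separable if all its subsets of at most $n+2$ examples are. A subset containing both labels has at most $n+1$ negative examples, so a committee of size $n+2$ forces separability. A weighted form of this argument gives the following.

**Theorem 1.** *Let $s\le\max\{1,k/(n+1)\}$, and let $P$ contain both labels. Then $P$ is loadable if and only if $s>0$ and $P$ is linearly separable. Hence exact loading takes polynomial time.*

*Proof.* Clearly $s>0$ is necessary. If $s>0$ and $P$ is separable, use $k$ steep copies of a separating node.

Suppose that $P$ is loaded but not separable, and take a nonseparable subset $P'$ of at most $n+2$ examples. Let $f_j$ be the function of the $j$th hidden node. After replacing $f_j$ by $1-f_j$ where necessary and adjusting $\alpha_0$, all $\alpha_j$ with $j\ge1$ are nonnegative. Put $A=\sum_{j\ge1}\alpha_j$. For an example $(x;y)$ put $D(x)=\sum_j\alpha_j|f_j(x)-y|$. For positive $x$ and negative $x'$, the separation gives

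$$D(x)+D(x')<A-2\varepsilon .$$

Each $f_j$ is a monotone function of an affine form. Hence $P'$ contains a positive $x$ and a negative $x'$ with $f_j(x)\le f_j(x')$. For $j=1$ this yields $2\varepsilon<(k-1)B$, that is, $s>1$. Using it for all $j$ yields

$$A\le\sum_{x\in P'}D(x)<(n+1)(A-2\varepsilon),$$

since each label occurs at most $n+1$ times in $P'$. Thus $2\varepsilon<kBn/(n+1)$, that is, $s>k/(n+1)$. This contradicts the assumption on $s$. □

## 4 Approximating the Success Ratio Function $m_L$

We give one reduction and apply it twice. It starts from the PCP theorem.

**Theorem 2.** [4] *There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

Throughout, $\varphi$ is a formula of one of these two kinds. By adding unused variables we assume that it has $m$ variables and at most $m$ clauses, where $m$ is a large power of two.

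We also need a tail bound.

**Theorem 3.** [6] *Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in $[0,1]$ with mean $\bar X$. Then $\Pr[|X-\bar X|\ge a]\le8\big((t\bar X+t^2)/a^2\big)^{t/2}$.*

All $t$-wise independent functions below are random polynomials of degree less than $t$ over a field of characteristic two, with truncated output.

**Definition 3.** *An $(M,\Lambda)$-system for $\varphi$ is a rational subspace $Y\subseteq\mathbb R^N$ with a rational linear form $\lambda$ such that:*

**(a)** *If $\varphi$ is satisfiable, $Y$ contains nonnegative integer vectors $y_1,\dots,y_M$ with pairwise disjoint supports and $\lambda(y_i)=1$.*

**(b)** *Otherwise, every $y\in Y$ with $\lambda(y)\ne0$ has $\mathrm{wt}(y)\ge N/\Lambda$.*

We take $\Lambda\ge1$. By adding zero coordinates and doubling $\Lambda$, we take $N$ to be a power of two.

**Theorem 4.** *Let an $(M,\Lambda)$-system for $\varphi$ be given, together with integers $\kappa\ge0$ and $r$ satisfying*

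$$\sqrt r\ \ge\ 16\cdot3^\kappa\cdot4^{4^\kappa}\Lambda. \tag{1}$$

*One can construct a paired training set $P$ in dimension $n=N(m+1)^E$, where $E=O((1+\kappa2^\kappa)\log r)$, with these properties:*

**(i)** *If $\varphi$ is satisfiable, $P$ has a committee of size $M$.*

**(ii)** *Otherwise $P$ is $\zeta$-resistant for $\zeta=3\cdot4^\kappa r^{-3^\kappa}$.*

*The construction is deterministic. Its time is polynomial in the size of the system and in $(Nm^{\log r})^{13^\kappa}$.*

The idea is as follows. Asking one coordinate to vanish excludes at most one $y_i$, but it is a weak test. Asking many coordinates to vanish is a strong test, but it excludes many $y_i$. We therefore let the satisfying assignment select the coordinate, by means of a partition of $\{0,1\}^m$. A true assignment lies in one part, while a spurious solution will be seen to occupy many.

Put $t=8\cdot3^\kappa$ and $p=r^{-3^\kappa}$. Theorem 3 with $a=\bar X$ gives

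$$\bar X\ge2t\sqrt r\quad\Longrightarrow\quad\Pr[X=0]\le8p^2. \tag{2}$$

### 4.1 Random Partitions of Low Degree

Let $A_e$ be the space of real functions on $\{0,1\}^m$ of degree at most $e$. Let $\nu_C$ be the indicator that clause $C$ is violated. Let $U_e$ consist of the linear functionals on $A_e$ that vanish on $\nu_Ch$ for all $C$ and all $h\in A_{e-3}$. These are the designs of Nullstellensatz proof complexity [9].

Call $u$ *proper* if $u(1)\ne0$. For $f\in A_d$ and $u\in U_e$, the functional $fu:h\mapsto u(fh)$ lies in $U_{e-d}$. The lemmas of this subsection assume that $\varphi$ is unsatisfiable.

**Views.** Let $\ell=O(\log r)$ be least with $(1-\gamma/2)^\ell\le r^{-4}$, and put $\Delta=3\ell$. A *view* $W$ is a sequence of $\ell$ independent uniform clauses. Its value $W(x)\in\Sigma=\{0,1\}^{\Delta}$ lists the values of their variables. The indicator $[W=a]$ lies in $A_\Delta$.

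**Lemma 2.** *Let $u\in U_\Delta$ be proper. With probability at least $1-r^{-3}$, there are at least $r$ values $a$ with $u([W=a])\ne0$.*

*Proof.* Let $Z\ge1$ be the number of such values. By Markov's inequality it suffices to prove $\mathbb E[1/Z]\le(1-\gamma/2)^\ell$. We do this for every length $\ell$ by induction.

For a single clause, let $z$ be the corresponding number. If $z=1$, the unique value $a$ satisfies the clause, and $u(x_i)=a_iu(1)$ for each of its variables. So the assignment that sets $x_i=1$ exactly when $u(x_i)=u(1)$ satisfies all clauses with $z=1$. Hence $\mathbb E[1/z]\le1-\gamma/2$.

Now fix the first clause. Multiplying $u$ by the indicators of its $z$ values gives $z$ proper functionals. Let $Z_1,\dots,Z_z$ be their counts on the remaining clauses. Then $1/Z=1/\sum_i Z_i\le z^{-2}\sum_i1/Z_i$, and the induction hypothesis applies. □

**Trees.** We need a failure probability far below the reciprocal of the dimension. For this we use Ambainis's function [2]

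$$S(f_1,f_2,f_3,f_4)=\tfrac12(f_1f_2+f_2f_3+f_3f_4-f_4f_1),$$

which maps $\{\pm1\}^4$ to $\{\pm1\}$. It has degree two, but three inputs must be fixed to make it constant. O'Donnell et al. [23] iterate this gap for parity certificates. We need a version for the functionals $u$.

Let $F_0$ be a variable, and let $F_{j+1}$ be $S$ applied to four copies of $F_j$ on disjoint variables. Thus $F_j$ is multilinear of degree $2^j$ in $4^j$ variables $z_i$. For a set $T$ of variables, $\partial_TF_j$ is the derivative with respect to all of them.

A *tree of height $j$* chooses, independently for every variable $z_i$, a view $W_i$ and a $t$-wise independent uniform function $g_i:\Sigma\to\{\pm1\}$. Substituting $z_i=g_i(W_i(x))$ turns $F_j$ and its derivatives into functions of $x$.

Put $r_0=r$ and $r_{j+1}=\lceil r_j/2^{4^j}\rceil$. A tree of height $j$ is *rich for $u$* if there are a nonempty set $T$, tuples $a^1,\dots,a^{r_j}\in\Sigma^T$ any two of which differ in every coordinate, and $h_1,\dots,h_{r_j}\in A_{2^j\Delta}$ such that

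$$u\big([W_T=a^l]\cdot\partial_TF_j\cdot h_l\big)\ne0\qquad(l=1,\dots,r_j). \tag{3}$$

Here $W_T=(W_i)_{i\in T}$. Necessarily $|T|\le2^j$, and the product in (3) has degree at most $2^{j+1}\Delta$.

**Lemma 3.** *For proper $u\in U_{2^{j+1}\Delta}$, a tree of height $j$ fails to be rich with probability at most $p_j=r^{-2-3^j}$.*

*Proof.* Lemma 2 gives the case $j=0$. Consider a tree of height $j+1$ with subtrees $\omega_1,\dots,\omega_4$ computing $f_1,\dots,f_4$. Arrange the indices on a cycle. There are two ways to obtain richness.

**(I)** Suppose $\omega_i$ is rich for $u$. Fix witnesses that depend only on $\omega_i$ and $u$. Multiplying $u$ by the products in (3) gives proper $v_1,\dots,v_{r_j}\in U_{2^{j+1}\Delta}$. We claim that if an adjacent subtree $\omega_{i'}$ is rich for every $v_l$, then the whole tree is rich for $u$.

At least $r_{j+1}$ indices $l$ use the same set $T'$ in $\omega_{i'}$. Go through $r_{j+1}$ of them. For each, choose one of its $r_j$ witness tuples that differs in every coordinate from all earlier choices. This is possible because an earlier choice excludes at most $|T'|\le2^j$ candidates, and $(r_{j+1}-1)2^j<r_j$. Since

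$$\partial_{T\cup T'}F_{j+1}=\pm\tfrac12\,\partial_Tf_i\,\partial_{T'}f_{i'},$$

concatenating the tuples and multiplying the functions $h_l$ proves the claim.

**(II)** Write $F_{j+1}=c_1f_1+c_3f_3$ with $c_1=(f_2-f_4)/2$ and $c_3=(f_2+f_4)/2$. Since $f_2c_1+f_2c_3=1$, the functional $v=(f_2c_i)u\in U_{2^{j+1}\Delta}$ is proper for some $i\in\{1,3\}$. Both $i$ and $v$ can be chosen from $\omega_2$ and $\omega_4$ alone. If $\omega_i$ is rich for $v$, then the whole tree is rich for $u$, because $\partial_TF_{j+1}=c_i\partial_Tf_i$ and we may use the multipliers $f_2h_l$. The same holds with the two opposite pairs exchanged, since the coefficients of $f_2$ and $f_4$ sum to $f_3$.

Let $\mathcal E(i'|i)$ be the event that $\omega_i$ is rich for $u$ but $\omega_{i'}$ is not rich for one of the resulting $v_l$. Given the other three subtrees, it has probability at most $rp_j$.

Suppose the whole tree is not rich. The probability that no subtree is rich for $u$ is at most $p_j^4$. Otherwise some subtree is rich for $u$. We treat $\omega_1$; the other three cases are the same. By (I), both $\mathcal E(2|1)$ and $\mathcal E(4|1)$ occur.

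- If $\omega_2$ is rich for $u$, then $\mathcal E(3|2)$ occurs too. Exposing the subtrees in the order $1,2,4,3$ bounds the probability by $(rp_j)^3$.
- If $\omega_4$ is rich for $u$, the same bound follows using $\mathcal E(3|4)$.
- If neither is rich for $u$, then the subtree chosen in (II) also fails for $v$. This has probability at most $p_j^3$.

The total is at most $p_j^4+4(2r^3+1)p_j^3\le13(rp_j)^3\le p_{j+1}$. □

**Lemma 4.** *Let $u\in U_{3\cdot2^\kappa\Delta}$ be proper, and let $F$ be the function of a tree of height $\kappa$. With probability at least $1-2p$, for each $c\in\{\pm1\}$ there is $h\in A_{2^{\kappa+1}\Delta}$ with $u((1+cF)h)\ne0$.*

*Proof.* Fix $T$ and $c$. Whether the tree is rich with the set $T$ depends only on the views and on the $g_i$ with $i\notin T$. Condition on these, assume richness with $T$, and fix witnesses. For each $l$, the map

$$b\mapsto u\big([W_T=a^l]\,(1+cF|_{z_T=b})\,h_l\big)$$

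is multilinear in $b$, and its top coefficient is nonzero by (3). So it is nonzero at some $b^l\in\{\pm1\}^T$. If $g_i(a^l_i)=b^l_i$ for all $i\in T$, then $h=[W_T=a^l]h_l$ is as required.

These $r_\kappa$ events have probability $2^{-|T|}$ each. They are $t$-wise independent because the tuples differ in every coordinate. Their expected number is at least $r\,4^{-4^\kappa}\ge2t\sqrt r$ by (1). By (2), none of them occurs with probability at most $8p^2$. Summing over $T$ and $c$ gives at most $16\cdot2^{4^\kappa}p^2\le p$. Lemma 3 contributes at most another $p$. □

**Partitions.** Choose $2\kappa$ independent trees of height $\kappa$, with functions $F^{(1)},\dots,F^{(2\kappa)}$. For each $c\in\{\pm1\}^{2\kappa}$ choose a further independent view $W_c$. For $\pi=(c,a)$ with $a\in\Sigma$ put

$$\chi_\pi=[W_c=a]\prod_{i=1}^{2\kappa}\frac{1+c_iF^{(i)}}2 .$$

At every point of $\{0,1\}^m$, exactly one $\chi_\pi$ equals $1$ and the others vanish.

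Let $E=(6\kappa2^\kappa+1)\Delta$, and let $\mathcal H$ be the set of multilinear monomials in $x$ of degree at most $4\kappa2^\kappa\Delta$. Then $\chi_\pi h\in A_E$ for $h\in\mathcal H$. Call the part $\pi$ *occupied* by $u$ if $u(\chi_\pi h)\ne0$ for some $h\in\mathcal H$.

**Lemma 5.** *A proper $u\in U_E$ occupies at least $r$ parts, except with probability $(2\cdot4^\kappa-1)p$.*

*Proof.* Expose the trees one at a time, and apply Lemma 4 to each proper functional obtained so far. Each application produces two proper functionals and uses degree $3\cdot2^\kappa\Delta$. There are $4^\kappa-1$ applications. Except with probability $2(4^\kappa-1)p$, we obtain for every $c$ a proper functional

$$u_c=\Big(h_c\prod_i\tfrac{1+c_iF^{(i)}}2\Big)u\in U_\Delta,\qquad h_c\in\operatorname{span}\mathcal H .$$

If $u_c([W_c=a])\ne0$, then $(c,a)$ is occupied. By Lemma 2 and independence, all $4^\kappa$ views have fewer than $r$ such values with probability at most $r^{-3\cdot4^\kappa}\le p$. □

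### 4.2 The Training Set

We combine equations by powers of a parameter, as in [1]. We then turn each equation into two nearby points with opposite labels, as in [13, 18, 21].

*Proof of Theorem 4.* Let $\mathcal W$ be the space of linear maps $w:A_E\to Y$ that vanish on all $\nu_Ch$ with $h\in A_{E-3}$. It is a rational space of dimension at most $n$. Put $\rho_0(w)=\lambda(w(1))$. Number the pairs $(\pi,h)$, $h\in\mathcal H$, by $e(\pi,h)\in\{1,\dots,Q\}$. A *test* consists of three independent choices:

**(I)** a partition $(\chi_\pi)$ as above;

**(II)** a $t$-wise independent uniform map $\psi$ from the parts to $\{1,\dots,N\}$;

**(III)** a uniform $\theta\in\{1,\dots,Q/p\}$.

It defines the linear form

$$\rho(w)=\sum_{\pi,h}\theta^{e(\pi,h)}\,w(\chi_\pi h)_{\psi(\pi)} .$$

Choose a basis of $\mathcal W$ in which $\rho_0$ and all $\rho$ are integer vectors, and pad them with zeros to length $n$. Let $R\ge1$ bound the absolute values of their entries, and put $\tau=1/((n+2)!\,R^{n+1})$. For every outcome of the random choices, $P$ contains the pair

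$$(\rho+\tau\rho_0;\,1),\qquad(\rho-\tau\rho_0;\,0).$$

A test is described by $O(13^\kappa(\log N+\log r\log m))$ bits, which gives the time bound.

Assume that $x$ satisfies $\varphi$. Define $w_i\in\mathcal W$ by $w_i(f)=f(x)y_i$. Then $\rho_0(w_i)=1$. If $\pi$ is the part containing $x$, then $\rho(w_i)$ is a nonnegative integer multiple of $(y_i)_{\psi(\pi)}$. So $\rho(w_i)$ is a nonnegative integer, and it is nonzero for at most one $i$. Since $0<\tau<1$, the nodes with weights $w_i$ and bias zero form a committee.

Conversely, assume that $\varphi$ is unsatisfiable. We first show that for all $w\in\mathcal W$ with $\rho_0(w)\ne0$ and all real $b$,

$$\Pr[\rho(w)+b=0]\le\zeta. \tag{4}$$

The functional $u=\lambda\circ w$ is a proper element of $U_E$. Suppose it occupies $r$ parts $\pi$, with monomials $h_\pi$. Then $\lambda$ is nonzero on each vector $w(\chi_\pi h_\pi)\in Y$, so each has at least $N/\Lambda$ nonzero coordinates. By (1) and (2), $\psi$ selects a nonzero coordinate for at least one of them, except with probability $8p^2\le p$. In that case $\rho(w)+b$ is a nonzero polynomial in $\theta$ of degree at most $Q$, and it vanishes with probability at most $p$. Adding the bound of Lemma 5 proves (4).

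Now let a node $(w,b)$ split the pairs of a nonempty set $\mathcal T$ of tests. Then $\rho_0(w)\ne0$, and $|\rho(w)+b|\le\tau|\rho_0(w)|$ on $\mathcal T$. Suppose $(\rho_0,0)$ lay in the span of the vectors $(\rho,1)$ from $\mathcal T$. By Cramer's rule it would be a combination of at most $n+1$ of them, with coefficients of absolute value at most $(n+1)!\,R^{n+1}$. Evaluating at $(w,b)$ would give $|\rho_0(w)|\le\frac{n+1}{n+2}|\rho_0(w)|$, which is impossible.

Hence some $(w',b')$ satisfies $\rho_0(w')=1$ and $\rho(w')+b'=0$ on all of $\mathcal T$. By (4), $\mathcal T$ contains at most a fraction $\zeta$ of the tests. □

### 4.3 Application to a Fixed Number of Hidden Nodes

**Theorem 5.** *Fix $k\ge2$ and $B,\varepsilon,\delta>0$ with $2\varepsilon<(k-1)B$. For the architectures $\mathcal A(n,k,B,\varepsilon)$ with varying $n$, it is NP-hard to distinguish loadable training sets from those on which $m_L\le1/2+\delta$ for all weights.*

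*Proof.* The space $Y=\mathbb R^k$, with $\lambda$ the sum of the coordinates, is a $(k,k)$-system for every formula. Pad it, and apply Theorem 4 with $\kappa=0$ and a large constant $r$. This takes polynomial time and gives $\zeta=3/r$. Since $s>1$, Lemma 1 completes the proof. □

Theorems 1 and 5 together cover every $\varepsilon>0$.

## 5 Correlated Width and Input Dimension

The system just used has $\Lambda\ge M$, so the partitions account for most of the dimension. To bring $M$ close to $n$, we need a system with $M=N^{1-o(1)}$ and a much smaller $\Lambda$.

Such a system contains a gap for sparse solutions of linear equations. For gaps of that kind see [3, 8], and see [15] for an account of a recent reduction for binary codes and lattices. The additional requirement here is a nearly linear number of disjointly supported solutions. We give a direct construction from lossless expanders.

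**Theorem 6.** [17, Theorem 3.3; linearity is noted in 11] *Let $q$ and $2^\eta$ be powers of two and $m,j\ge1$. There are explicit $\mathbb F_2$-linear maps $G_{j,\alpha}:\mathbb F_q^m\to\mathbb F_q^j$, $\alpha\in\mathbb F_q$, such that every set $X\subseteq\mathbb F_q^m$ with $|X|\le2^{\eta j}$ satisfies*

$$\sum_\alpha|G_{j,\alpha}(X)|\ge(q-mj2^\eta)|X| .$$

We use the parameters

$$\mu=\log m,\qquad\kappa=\lceil4\log\mu\rceil,\qquad\eta=3^\kappa,\qquad q=8m^22^\eta,\qquad K=2^{\eta\log q}.$$

Thus $\eta$ is polylogarithmic in $m$, and $\log q=\Theta(\eta)$. We apply the maps only to $\mathbb F_2^m$ and only with $j\le m$, so the expansion is at least $7q/8$. Call $(\alpha,v)$ a *bucket*; it contains the strings $x$ with $G_{j,\alpha}(x)=v$. Counting incidences gives:

$$\text{if }|X|\le2^{\eta j},\text{ then at least }\tfrac34q|X|\text{ buckets contain exactly one element of }X. \tag{5}$$

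The first step combines expander sketches [7] with a tree of hash values in the manner of Merkle [22].

**Lemma 6.** *In quasipolynomial time one can construct a rational subspace $L\subseteq\mathbb R^I$ with $|I|\le2^{O(\eta^2\mu)}$, and a linear form $\lambda_0$, with these properties. If $\varphi$ is satisfiable, $L$ contains a $0/1$ vector $y^*$ with $\lambda_0(y^*)=1$ and $\mathrm{wt}(y^*)\le k_0=2^{O(\eta\mu)}$. Otherwise every $y\in L$ with $\lambda_0(y)\ne0$ has $\mathrm{wt}(y)>K$.*

*Proof.* Take $j=4\log q$, and let $\mathcal B$ be the set of buckets. Let $\mathrm{sk}(x)\in\{0,1\}^{\mathcal B}$ mark the $q$ buckets containing $x$. For $c:\mathbb F_2^m\to\mathbb R$ put $\mathrm{sk}(c)=\sum_xc(x)\,\mathrm{sk}(x)$. By (5),

$$\mathrm{wt}(c)\le K^4\quad\Longrightarrow\quad\mathrm{wt}(\mathrm{sk}(c))\ge\mathrm{wt}(c). \tag{6}$$

Place the variables at the leaves of a complete binary tree, and fix a partial assignment $a$. A string is *admissible* at a node $v$ if it vanishes outside the leaves below $v$ and agrees with $a$ on those leaves wherever $a$ is defined. We define a space $L_v^a$, each of whose vectors has a block $\mathrm{out}\in\mathbb R^{\mathcal B}$.

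At a leaf, this is the only block, and it ranges over the span of the sketches of the admissible strings. At a node with children $v_0,v_1$, a vector consists of:

- a matrix $T\in\mathbb R^{\mathcal B\times\mathcal B}$;
- for each column, a vector of $L^a_{v_0}$ whose output is that column;
- for each row, a vector of $L^a_{v_1}$ whose output is that row;
- the block $\mathrm{out}_{(\alpha,z)}=\sum_{z_0+z_1=z}T_{(\alpha,z_0),(\alpha,z_1)}$.

By linearity of $G_{j,\alpha}$, the matrix $\mathrm{sk}(x_0)\mathrm{sk}(x_1)^{\mathsf T}$ produces the output $\mathrm{sk}(x_0+x_1)$. By induction, every admissible $x$ at height $d$ therefore has a $0/1$ vector with output $\mathrm{sk}(x)$ and weight at most $q(4q)^d$. The number of coordinates at height $d$ is at most $|\mathcal B|(4|\mathcal B|)^d$.

We claim that every vector of $L_v^a$ of weight at most $K$ has output $\mathrm{sk}(c)$, where $c$ is supported on at most $K$ admissible strings. This is clear at a leaf. At an inner node, $T$ has at most $K$ nonzero columns. By induction they lie in the span of the sketches of at most $K^2$ strings admissible at $v_0$. The same holds for the rows and $v_1$. So $T$ lies in the tensor product of the two spans. Its output is thus $\mathrm{sk}(c)$ with $c$ supported on at most $K^4$ admissible strings. Now (6) gives $\mathrm{wt}(c)\le K$, which proves the claim.

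A vector of $L$ consists of a block $o\in\mathbb R^{\mathcal B}$ and, for every clause $C$ and every satisfying assignment $a$ of its variables, a vector $y^{C,a}\in L^a_{\mathrm{root}}$. We require

$$o=\sum_a\mathrm{out}(y^{C,a})\quad\text{for every }C,$$

and put $\lambda_0=\sum_zo_{(0,z)}$. A satisfying assignment of $\varphi$ gives $y^*$. The size bounds follow from $\log|\mathcal B|=O(\eta^2)$.

Conversely, let $\mathrm{wt}(y)\le K$ and $\lambda_0(y)\ne0$. For each $C$ the claim gives $o=\mathrm{sk}(c_C)$, where $c_C$ is supported on at most $7K$ strings that satisfy $C$. Applying (6) to differences shows that all $c_C$ equal one function $c$. Since $\sum_xc(x)=\lambda_0(y)\ne0$, its support contains a string, and this string satisfies $\varphi$. □

**Lemma 7.** *In quasipolynomial time one can construct an $(M,\Lambda)$-system for $\varphi$ with*

$$N\le2^{\eta^3+O(\eta^2\mu)},\qquad M\ge2^{\eta^3-O(\eta^2\mu)},\qquad\Lambda\le2^{O(\eta^2\mu)} .$$

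*Proof.* For $j\le\eta^2$, let $V_j\subseteq\mathbb F_2^m$ consist of the strings supported on the first $\eta j$ positions. Call $\alpha$ *good for $j$* if $G_{j,\alpha}$ is injective on $V_j$. For any other $\alpha$ the image has size at most $|V_j|/2$. So by Theorem 6 at most $q/4$ values are not good.

We define spaces $Y_d$ with forms $\lambda$ for $0\le d\le\eta^2$. A vector of $Y_d$ has a *root* $(y^\xi)$, where $\xi$ ranges over $\mathbb F_2^{\eta d}$ and $y^\xi\in L$. We put $\lambda=\sum_\xi\lambda_0(y^\xi)$. Name the root coordinate $(\xi,\iota)$, $\iota\in I$, by the string in $\mathbb F_2^m$ consisting of $\xi$, a binary code of $\iota$, and zeros.

For each $j$ with $\log q<j\le d$ and each bucket $(\alpha,v)$ with $\alpha$ good for $j$, the vector also has a *child* in $Y_{d-j}$. We require the value of $\lambda$ on the child to equal the sum of the root coordinates in the bucket. The system is $Y=Y_{\eta^2}$, including the coordinates of all descendants.

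*Size.* The number $N_d$ of coordinates satisfies

$$N_d\le|I|2^{\eta d}+\sum_{\log q<j\le d}q^{j+1}N_{d-j}.$$

Since $q\sum_{j>\log q}4^{-j}\le1/2$, induction gives $N_d\le2|I|(4q)^d$. For $d=\eta^2$ this is the stated bound on $N$.

*Unsatisfiable case.* We show by induction that $\lambda\ne0$ forces weight at least $2^{\eta d}$ in $Y_d$. By Lemma 6 the root has weight $z>K$. If $z\ge2^{\eta d}$, we are done. Otherwise $2^{\eta(j-1)}<z\le2^{\eta j}$ for some $j$ with $\log q<j\le d$. By (5), at least $(\frac34-\frac14)qz\ge2^{\eta j}$ buckets with good $\alpha$ contain exactly one nonzero root coordinate. Their children have $\lambda\ne0$, and hence weight at least $2^{\eta(d-j)}$ each. This completes the induction and gives the bound on $\Lambda$.

*Satisfiable case.* For $\xi\in\mathbb F_2^{\eta d}$ define $y_d(\xi)\in Y_d$ as follows. Its root has $y^*$ in copy $\xi$ and zero elsewhere. A child belonging to $j$ equals its bucket sum times $y_{d-j}(\xi')$, where $\xi'$ is $\xi$ without its first $\eta j$ bits. These are nonnegative integer vectors with $\lambda=1$.

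The root has at most $k_0q\eta^2$ nonzero children, and the recursion has depth at most $\eta^2/\log q\le\eta$. Hence each of these vectors has weight $2^{O(\eta^2\mu)}$.

Next we count the indices $\xi$ for which a given coordinate is nonzero. For a root coordinate there is at most one. Consider a coordinate of the child at $(\alpha,v)$. Given $\xi'$ and $\iota\in\operatorname{supp}y^*$, at most one choice of the first $\eta j$ bits puts $(\xi,\iota)$ into this bucket, because $\alpha$ is good. So the count grows by a factor of at most $k_0$ per level, and it is at most $k_0^\eta=2^{O(\eta^2\mu)}$.

Thus the support of each of the $2^{\eta^3}$ vectors $y_{\eta^2}(\xi)$ meets the supports of at most $2^{O(\eta^2\mu)}$ others. A greedy choice gives $M$ vectors with pairwise disjoint supports. □

**Theorem 7.** *There is a deterministic quasipolynomial time reduction from SAT to paired training sets $P$, in a dimension $n$ that grows with the formula, with the following properties:*

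**(i)** *If the formula is satisfiable, $P$ has a committee of size $n^{1-o(1)}$.*

**(ii)** *Otherwise $P$ is $n^{-\omega(1)}$-resistant. In particular, for every fixed $C$, all layered threshold circuits with at most $n^C$ first-layer nodes have $m_L\le\frac12+n^{-\omega(1)}$.*

*Proof.* Take the system of Lemma 7, padded so that $N\ge2^{\eta^3}$; the stated bounds persist. Since $4^\kappa\le\eta^2$, condition (1) holds for some $r$ with $\log r=\Theta(\eta^2\mu)$. Apply Theorem 4. The time is $2^{\mathrm{poly}(\mu)}$, and

$$\log n=\eta^3+O(\eta^2\mu^2\kappa2^\kappa).$$

We have $\eta/2^\kappa=(3/2)^\kappa\ge\mu^{2.3}$ and $\kappa=O(\log\mu)$. Hence $\log n=(1+o(1))\eta^3$, and $M=n^{1-o(1)}$. Finally,

$$\zeta=3\cdot4^\kappa r^{-\eta}=2^{-\Omega(\eta^3\mu)}=n^{-\Omega(\mu)}.$$

The last assertion follows from Lemma 1(b). □

**Corollary 1.** *Fix $0<\delta<1$ and $C>0$. Let $k$, $B$ and $\varepsilon$ be functions of $n$, computable in time polynomial in $n$, with*

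$$k\le n^C,\qquad\varepsilon\ge Bn^{-C},\qquad s>\lceil k/n^{1-\delta}\rceil .$$

*Unless every problem in NP has a deterministic quasipolynomial algorithm, no polynomial time algorithm distinguishes training sets loadable by $\mathcal A(n,k,B,\varepsilon)$ from those on which $m_L\le\frac12+n^{-C}$ for all weights.*

*Proof.* Apply both parts of Lemma 1 to the training set of Theorem 7. □

## 6 Conclusion

The slack $s=k-2\varepsilon/B$ governs the loading problem with separated output. Exact loading is linear programming when $s\le\max\{1,k/(n+1)\}$. For fixed parameters and $s>1$, improving on a constant output by any fixed amount is NP-hard, even on loadable training sets.

Under the hypotheses of Corollary 1, the threshold is still exactly $s=1$ for all $k\le n^{1-\delta}$. For larger polynomial widths it is determined up to a factor $O(n^\delta)$. The result for growing width uses training sets of quasipolynomial size with high-precision coordinates. We have not proved it under polynomial time reductions or for Boolean inputs.
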